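# A Counting Theorem for Sequential Learning of Log-Concave Patterns

Claude

*Autonomous unpublished manuscript*

PACS. 02.50 - Probability theory.
PACS. 87.10 - General, theoretical, and mathematical biophysics.
PACS. 89.70 - Information science.

## Abstract

Sequential learning builds a two layer Perceptron by letting each new hidden unit cut off a cluster of patterns with a common target. We study it on $M$ real-valued patterns drawn independently from a log-concave density in dimension $N\ge2$. For $M\ge hN$ we prove that the expected number of dichotomies learnable with $h$ hidden units is at most $(CM/(h\sqrt N))^{h(N+1)}$, where $C$ is an absolute constant. This removes the factor $\log h$ from the classical bounds on capacity and sample size. With a matching existence theorem it determines the capacity: for large fixed $N$, unbiased random targets and $M\to\infty$, the best sequential network stores $\frac12\log_2N+O(\log\log N)$ patterns per weight, for every log-concave density. On these tasks the best sequential network exceeds the minimal two layer Perceptron by an unbounded factor.

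## 1 Introduction

In the sequential learning of Marchand, Golea and Ruján [1], hidden units are added one at a time, and each excludes from the training set some patterns of a single class. Their convergence theorem shows that one hidden layer then suffices. The resulting networks are also called neural, linear or threshold decision lists [2, 3]. The aims of [1] were networks that are nearly minimal and that generalize, and both were examined numerically, in particular by counting the units needed for random targets.

Both questions depend on how many dichotomies of $M$ patterns in dimension $N$ can be learned with $h$ units. Cover [4] found the answer for one unit. For $h$ units the standard estimate is the product of Cover's bounds, of the form $(CM/N)^{hN}$ [3, 5, 6]. It leaves room for about $\log_2h$ random patterns per weight, and it guarantees generalization only with order $N\log h$ examples per unit. For arbitrary patterns this logarithm is unavoidable, since unions of $h$ half-spaces have VC dimension of order $hN\log h$ when $N\ge4$ [7].

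In the other direction, patterns in general position can be removed one facet of their convex hull at a time, using two units for $N$ patterns. Like Baum's construction [8], this stores a constant number of patterns per weight. Replica calculations for other growth algorithms, with $N\to\infty$ taken first, predict capacities that increase with $h$ [9, 10]. Exponential lower bounds for sequential networks are known for particular Boolean functions [11, 12].

We close this gap for real-valued patterns with a log-concave density, such as a Gaussian or the uniform density on a convex body. First, we prove a counting bound whose base depends on the mean cluster size $M/h$ instead of $M$. Second, we show that in large fixed dimension the resulting capacity, $\frac12\log_2N$ per weight, is attained to leading order as $M\to\infty$. Third, we deduce that generalization is controlled by the mean cluster size, however many units are built, and that no sequential procedure is nearly minimal on random targets.

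The closest geometric result is the bound of Brazitikos and Pafis [13] on the expected number of facets of one log-concave random polytope. It has the same factor $N^{N/2}$, and like ours its proof uses the Blaschke–Petkantschin formula and the slicing theorem. We need such a bound for a whole nested family of convex sets, and we must avoid paying for the order of the cuts. We also borrow Macbeath regions [14], random sampling arguments from computational geometry [15] and sample compression [16]. The existence proof combines planting [17] and the joint use of second moments and concentration [18] with a version of Matheron's dead leaves model [19].

## 2 The counting theorem

A *sequential network* with $h$ units consists of open half-spaces $H_1,\dots,H_h\subset\mathbb R^N$ and signs $s_1,\dots,s_{h+1}$. Its output on $\xi$ is $s_j$ for the first $j$ with $\xi\in H_j$, and $s_{h+1}$ if there is none. Every procedure of [1] produces such a network, and the output weights of [1] turn it into a two layer Perceptron with at most $h$ hidden units.

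Let the patterns $\xi^1,\dots,\xi^M$ be independent, with law $\mu$ and density $f$. Let $\Delta_h(M)$ be the number of target vectors in $\{\pm1\}^M$ realized by sequential networks with at most $h$ units. Throughout, $N\ge2$, the letter $C$ denotes absolute constants that may change from line to line, and $|\cdot|$ denotes volume or cardinality when applied to a set.

**Theorem 1. If $f$ is log-concave, $h\ge1$ and $M\ge hN$, then**

$$\mathbb E\,\Delta_h(M)\le\Big(\frac{CM}{h\sqrt N}\Big)^{h(N+1)}.\tag{1}$$

The proof replaces each unit by a hyperplane through $N$ patterns and shows that random hyperplanes of this kind can rarely be applied in succession. A *cut* $\tau$ consists of $N$ affinely independent points, its vertices, and one of the two open half-spaces bounded by their hyperplane, denoted $H(\tau)$. A *random cut* has independent vertices of law $\mu$ and a side chosen by a fair coin.

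We use three known results.

* *The Blaschke–Petkantschin formula* [20]. Write $H=\{x:\theta\cdot x>s\}$ with $|\theta|=1$, and $dH=d\theta\,ds$. Then for $F\ge0$,
$$\int F\,dx_1\cdots dx_N=\frac12\int dH\int_{(\partial H)^N}F\cdot(N-1)!\,\mathrm{vol}_{N-1}\big(\mathrm{conv}(x_1,\dots,x_N)\big).$$
* *The Blaschke–Santaló inequality* [21]. A symmetric convex body $B\subset\mathbb R^N$ and its polar satisfy $|B||B^\circ|\le(C/N)^N$.
* *The slicing theorem* [22]. A log-concave probability density $q$ on $\mathbb R^N$ with covariance matrix $\Gamma$ satisfies $(\sup q)\sqrt{\det\Gamma}\le C^N$.

**Lemma 1.** *Let $f$ be log-concave, let $P_0\supset P_1\supset\dots\supset P_a$ be closed convex sets, and let $V>0$. The probability that, for some $t$, a random cut $\tau$ has all its vertices in $P_t$ and satisfies $\mu(P_t\cap H(\tau))\le V$ is at most $(C\sqrt N)^NV^{N-1}$.*

The bound does not depend on the length of the chain.

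*Proof.* We may take $f$ upper semicontinuous, so that its positive superlevel sets are compact. For a half-space $H$, let $t(H)$ be the least $t$ with $\mu(P_t\cap H)\le V$, and ignore $H$ if there is none. Let $g$ be $f$ times the indicator of $P_{t(H)}\cap\overline H$, and put
$$v=\int g,\qquad G=\max g .$$

On the event in question, the vertices lie in $P_{t(H)}$ for $H=H(\tau)$. Almost surely they then lie in the interior of $P_{t(H)}\cap\{f>0\}$, which forces $v>0$. The probability is therefore at most $\int w(H)\,dH$, taken over half-spaces with $0<v\le V$, where
$$w(H)=\int_{(\partial H)^N}(N-1)!\,\mathrm{vol}_{N-1}\big(\mathrm{conv}(x_1,\dots,x_N)\big)\prod_ig(x_i).$$

*The weight of one half-space.* Let $K=\{g\ge e^{-N}G\}$. For $u\ge N$, log-concavity places $\{g\ge e^{-u}G\}$ inside the dilate of $K$ by $u/N$ about a maximum point of $g$. Hence
$$v\le G|K|\int_0^\infty e^{-u}\max(1,u/N)^N\,du\le2G|K|.\tag{2}$$

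Call $\delta(x)=\theta\cdot x-s$ the depth of $x$. Let $p\in K$ have the greatest depth $D$, and set
$$A=\int_{\partial H}g,\qquad \Lambda=\int_{\partial H}(x-p)(x-p)^Tg,\qquad \Sigma=\frac1v\int(z-p)(z-p)^Tg .$$

For $x\in\partial H$ and $0\le\lambda\le1/N$, the point $z=(1-\lambda)x+\lambda p$ satisfies $g(z)\ge g(x)/e$ and $z-p=(1-\lambda)(x-p)$. The map $(x,\lambda)\mapsto z$ is injective, with Jacobian $D(1-\lambda)^{N-1}\ge D/e$. Integration gives
$$A\le CNv/D,\qquad \Lambda\preceq(CNv/D)\,\Sigma .$$

The factor $(N-1)!\,\mathrm{vol}_{N-1}$ in $w(H)$ equals $|\det(x_1-p,\dots,x_N-p)|/D$. The integral of the squared determinant against $\prod g(x_i)$ is $N!\det\Lambda$. By Cauchy–Schwarz,
$$D\,w(H)\le A^{N/2}\sqrt{N!\det\Lambda}\le\sqrt{N!}\,(CNv/D)^N\sqrt{\det\Sigma}.$$

Let $b$ and $\Gamma$ be the mean and covariance of $g/v$, and put $\|x\|^2=x^T\Gamma^{-1}x$. Then $\det\Sigma=(1+\|p-b\|^2)\det\Gamma$. If $z$ is uniform in $K$, (2) shows that both $z$ and $z'=(p+z)/2$ have densities at most $C^Ng/v$. Under $g/v$ the mean of $\|\cdot-b\|$ is at most $\sqrt N$. Since $p-b=2(z'-b)-(z-b)$, we get $\|p-b\|\le C^N$. The slicing theorem now gives $\sqrt{\det\Sigma}\le C^Nv/G$, so
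$$D^{N+1}w(H)\le\sqrt{N!}\,(CNv)^N\,v/G .\tag{3}$$

*Charging the weight to points.* For $f(x)>0$ define
$$B_t(x)=\{z:\ x\pm z\in P_t\ \text{ and }\ f(x\pm z)\ge e^{-N}f(x)\},$$
where both signs are required. These sets are compact, symmetric and convex. They decrease with $t$ and do not depend on $H$. Call $x\in H$ *good for $H$* if $f(x)>0$ and
$$\delta(x)\le D,\qquad |B_{t(H)}(x)|\ge22^{-N}\frac{v}{f(x)},\qquad \frac{\theta}{\delta(x)}\in4B_{t(H)}(x)^\circ .\tag{4}$$
We claim that the good points have volume at least $4^{-N-1}v/G$.

Let $K_1=(p+K)/2\subset K$. Its points have depth between $D/2$ and $D$. The function $m(x)=|(K_1-x)\cap(x-K_1)|$ is supported on $K_1$, is at most $|K_1|$, and has integral $2^{-N}|K_1|^2$. Thus $m(x)\ge2^{-N-1}|K_1|$ on a set of volume at least $2^{-N-1}|K_1|$. By (2), this last quantity is at least $4^{-N-1}v/G$.

Take $x$ in that set. Then $B_{t(H)}(x)$ contains $(K_1-x)\cap(x-K_1)$, and $G\le e^Nf(x)$. This gives the second condition in (4). For the third, let $z\in B_{t(H)}(x)$ with $\theta\cdot z\ge0$. Then $g(x+z)\ge e^{-2N}G$, so the midpoint of $x+z$ and a maximum point of $g$ lies in $K$. It follows that $\theta\cdot z\le\delta(x+z)\le2D\le4\delta(x)$, and the claim is proved.

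*Summation.* Restrict to half-spaces with $U/2<v\le U$, and fix a point $x$ that is good for one of them. Let $B(x)$ be the last of the sets $B_t(x)$ with volume at least $22^{-N}U/(2f(x))$.

Whenever $x$ is good for $H$, we have $B(x)\subset B_{t(H)}(x)$. Hence $y=\theta/\delta(x)$ lies in the single body $4B(x)^\circ$, whose volume is at most $(C/N)^Nf(x)/U$. For fixed $x$ the vector $y$ determines $H$, and $dH=\delta(x)^{N+1}dy\le D^{N+1}dy$.

Spread each $w(H)$ uniformly over the points good for $H$. Using (3) and the claim,
$$\int_{U/2<v\le U}w(H)\,dH\le\int\sqrt{N!}\,(CNU)^N\Big(\frac CN\Big)^N\frac{f(x)}U\,dx\le(C\sqrt N)^NU^{N-1}.$$
Summing over $U=V,V/2,V/4,\dots$ proves the lemma. ∎

Call a family of cuts *peelable* if it can be ordered so that no $H(\tau)$ contains a vertex of a later cut. Subfamilies of a peelable family are peelable. Let $p(h)$ be the probability that $h$ independent random cuts are peelable, with $p(0)=1$.

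**Lemma 2.** *If $f$ is log-concave, then $p(h)\le(C\sqrt N)^{hN}h^{-(N-1)h}$.*

A sum over all orders would cost a factor $h!$ and bring back the logarithm. We show instead that a small part of the family determines a chain of convex sets that constrains many of the other cuts.

*Proof.* Take a peelable family and fix a peeling order. For a subfamily $\mathcal A$ of size $a=\lfloor h/8\rfloor$ and a cut $\tau\notin\mathcal A$, put
$$v(\tau)=\mu\Big(H(\tau)\setminus\bigcup\{H(\alpha):\alpha\in\mathcal A\text{ precedes }\tau\}\Big).$$

Choose $\mathcal A$ and $\tau$ uniformly. Given $\mathcal A\cup\{\tau\}$, there are $a+1$ equally likely choices of $\tau$, and the sets being measured for these choices are disjoint. The mean of $v(\tau)$ is therefore at most $1/(a+1)\le8/h$. Put $V=16/h$. By Markov's inequality we can fix $\mathcal A$ so that
$$\mathcal B=\{\tau\notin\mathcal A:v(\tau)\le V\}$$
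has at least $7h/16$ members.

Consider the following rule. It takes as input $\mathcal A$ and a family of cuts called *obstacles*, and it makes no use of the peeling order. Start with $P_0=\mathbb R^N$. At stage $t$:

* An obstacle $\tau$ is *released* if $\mu(P_t\cap H(\tau))\le V$.
* An unused $\alpha\in\mathcal A$ is *free* if $H(\alpha)$ contains no vertex of an unreleased obstacle.
* Use the free cut $\alpha$ with the smallest index, and set $P_{t+1}=P_t\setminus H(\alpha)$. Stop if no cut is free.

With obstacles $\mathcal B$, the rule uses all of $\mathcal A$. Indeed, let $\alpha$ be the unused member that comes first in the peeling order. An obstacle $\tau$ with a vertex in $H(\alpha)$ precedes $\alpha$, so every member of $\mathcal A$ preceding $\tau$ has been used. Hence $\mu(P_t\cap H(\tau))\le v(\tau)\le V$, and $\alpha$ is free.

It follows that every $\tau\in\mathcal B$ is eventually released. At the first stage $t$ at which this happens, its vertices are still in $P_t$. So every $\tau\in\mathcal B$ satisfies the condition of Lemma 1 for this chain.

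For each $\alpha\in\mathcal A$, consider the obstacles with a vertex in $H(\alpha)$. If there are any, select one that is released last. Call the selected family $\mathcal W$, so that $|\mathcal W|\le h/8$. The rule produces *the same chain* with obstacles $\mathcal W$ as with obstacles $\mathcal B$. This follows by induction on $t$, because an unused $\alpha$ fails to be free exactly when its selected obstacle is unreleased.

Finally, choose $\mathcal C\subset\mathcal B\setminus\mathcal W$ of size $b=\lceil h/4\rceil$.

Now take a union bound over the at most $4^h$ choices of disjoint index sets for $\mathcal A,\mathcal W,\mathcal C$. The cuts outside $\mathcal C$ must be peelable, and they determine the chain. Given these cuts, the members of $\mathcal C$ are independent, and each must satisfy the condition of Lemma 1. Thus
$$p(h)\le4^h\,p(h-b)\,\big[(C\sqrt N)^N(16/h)^{N-1}\big]^b .$$
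Since $4^h\le256^b$ and $(h/(h-b))^{h-b}\le e^b$, induction gives $p(h)\le Z^hh^{-(N-1)h}$ with $Z=256\,(16e)^{N-1}(C\sqrt N)^N$. ∎

*Proof of Theorem 1.* The patterns are almost surely in general position. Take a target vector realized by a sequential network with at most $h$ units, and let $R_1$ be the set of all patterns. For $j=1,2,\dots$, as long as $H_j$ exists and $|R_j|>N$, proceed as follows.

The affine functions that are nonnegative on $R_j\cap H_j$ and nonpositive on $R_j\setminus H_j$ form a nonzero pointed polyhedral cone. A generator $\ell$ of an extreme ray vanishes at exactly $N$ points of $R_j$. Let $\tau_j$ have these vertices and the side $\{\ell>0\}$, and put $R_{j+1}=R_j\cap\{\ell<0\}$.

This produces a peelable family of $i\le h$ cuts with disjoint vertex sets. Since $R_j$ avoids $H_1,\dots,H_{j-1}$, every pattern in $R_j\cap H(\tau_j)$ has target $s_j$. None of these patterns is a vertex. The last set $R_{i+1}$ has a constant target or at most $N$ members. We record:

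* the *unordered* family of cuts;
* for each cut, its sign $s_j$ and the number $n_j=|R_j\cap H(\tau_j)|$;
* the targets of the $iN$ vertices, and $N$ more bits for the targets on $R_{i+1}$.

This record determines the target vector. To see this, assign each pattern that is not a vertex to the first cut whose half-space contains it. Suppose two orders give each cut the same number of patterns. The first cut of one order receives all the patterns of its half-space that are being assigned, so by the equality of counts it does so in the other order too. Delete that cut and those patterns, and repeat. The two assignments coincide.

By Lemma 2, the expected number of peelable families of $i\ge1$ disjoint cuts in the sample is at most
$$\frac1{i!}\Big[2\binom MN\Big]^ip(i)\le\Big(\frac{CM}{i\sqrt N}\Big)^{iN}.$$
There are at most $\binom{M+i}i\le(2eM/i)^i$ choices of the counts, and $2^{i(N+1)+N}$ choices of the bits. The expected number of records with $i$ cuts is thus at most $(CM/(i\sqrt N))^{i(N+1)}$.

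This expression increases with $i$ for $i\le M/N$. Summing over $1\le i\le h$ and adding $2^N$ for $i=0$ gives (1). ∎

## 3 A matching construction

From now on, *random targets* are fair signs, independent of each other and of the patterns. Let $h^*$ be the least number of units in a sequential network that learns the training set. The next theorem does not require log-concavity.

**Theorem 2. There is an absolute constant $N_0$ with the following property. Fix $N\ge N_0$ and any probability density $f$ on $\mathbb R^N$. For random targets, with probability tending to 1 as $M\to\infty$,**

$$h^*\le\frac{M}{N\big(\frac12\log_2N-\log_2\log_2N\big)}.\tag{5}$$

A *cap* of a finite set $R$ is its intersection with a half-space. Let $L(R,\sigma)$ be the least number of steps needed to empty $R$, if each step removes a cap of the current set on which the targets $\sigma$ are constant. For the training set, $h^*=L-1$.

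Deleting a pattern cannot increase $L$. Inserting a pattern $x$ increases it by at most 2. Indeed, we may suppose that the last half-space contains $x$. Take the first one that does, and perturb it so that all patterns have different depths. Then replace it by three parallel half-spaces, the second of which removes only $x$.

Consequently, changing one example changes $L$ by at most 2. If $\bar L(R)$ denotes the mean of $L(R,\sigma)$ over random targets, we also have
$$\bar L(R)\le\bar L(R\setminus E)+2|E|\qquad(E\subset R).\tag{6}$$
We refer to a use of (6) as *discarding* $E$.

A search for a cap of constant target would condition the targets left behind. The next lemma allows us to choose caps without looking at the targets. Put $\varphi(j)=\max(2^{j-1}-1,0)$.

**Lemma 3.** *Let $W\subset R$. Let $S$ be a random, possibly empty, cap of $R$ contained in $W$, and let $S'$ be an independent copy. Then*
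$$\bar L(R)\le1+\mathbb E\,\bar L(R\setminus S)+\big(|W|\,\mathbb E\,\varphi(|S\cap S'|)\big)^{1/2}.\tag{7}$$

*Proof.* Draw $S$, give all of it one fair sign, and give the other patterns independent fair signs. Under this planted law, the mean of $L(R,\sigma)$ is at most $1+\mathbb E\bar L(R\setminus S)$.

The density of the planted law with respect to the uniform law is $q=\mathbb E_Sq_S$. Here $q_\emptyset=1$, and otherwise $q_S$ is $2^{|S|-1}$ times the indicator that $\sigma$ is constant on $S$. The uniform mean of $q_Sq_{S'}$ is $1+\varphi(|S\cap S'|)$, so $\mathrm{Var}\,q=\mathbb E\varphi(|S\cap S'|)$.

The planted and uniform means of $L$ differ by the covariance of $q$ with $\mathbb E[L\mid\sigma|_W]$. The latter is a function of $|W|$ fair signs that changes by at most 2 when one sign is flipped. By the Efron–Stein inequality [23] its variance is at most $|W|$. Cauchy–Schwarz finishes the proof. ∎

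Since $\varphi(0)=\varphi(1)=0$, we need large random caps that seldom share two patterns.

*Proof of Theorem 2.* In this proof $o(1)$ refers to $M\to\infty$ with $N$ and $f$ fixed.

*Reduction to a box.* Put $d=N-1$. Write a pattern as $(u,x_N)$ with $u\in\mathbb R^d$, and replace $x_N$ by $t=x_N-|u|^2$. This change of coordinates preserves volume. The region
$$\{(u,t):t+|u-a|^2<c\}\tag{8}$$
is a half-space in the original coordinates.

Approximate $f$ within $N^{-3}$ in $L^1$ by a function $f_0$ that is a positive constant on each of finitely many boxes $Q\times I$ and vanishes elsewhere. Here $Q\subset\mathbb R^d$ is a cube and $I$ is an interval. Start from a grid, shrink the cubes slightly, and then subdivide the intervals. In this way any two intervals are equal or disjoint, and cubes with the same interval $I$ are more than $2\sqrt{|I|}$ apart.

The sample can be coupled to a Poisson process of intensity $Mf_0$ with an expected symmetric difference of at most $MN^{-3}+\sqrt M$. By (6) we may work with the Poisson process, at a cost of twice this amount. We empty the boxes one by one, in increasing order of $I$.

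*Parameters.* Let $\omega$ be the volume of the unit ball of $\mathbb R^d$, and put
$$r=\sqrt{\frac{160\ln N}N},\qquad k'=\Big\lfloor d\log_2\frac1r\Big\rfloor-N,\qquad k=k'-N,$$
$$\beta=3\ln N,\qquad\gamma=\frac d2+1,\qquad\rho=\frac{k\beta\gamma}\omega .$$
For large $N$ we have $k\beta\le N^2$, $\rho\omega\le N^3$, $2^{k'}\ge N^4$ and
$$k=\tfrac12N\log_2N-\tfrac12N\log_2\log_2N-O(N).\tag{9}$$

Multiplying $u$ by $\lambda$ and $t$ by $\lambda^2$ preserves the form of (8). We can therefore take the current box to be $Q\times[0,T]$ with intensity $\rho$. Both $T$ and the side of $Q$ tend to infinity with $M$. The expected number of patterns in the box is $n=\rho|Q|T$.

Let $Q^+$ be the set of points within distance 1 of $Q$. Put $\eta=k/(\rho|Q^+|)$, which tends to zero, and let $c_j=j\eta$ for $1\le j\le J=\lfloor T/\eta\rfloor$. Then $J\le(1+o(1))n/k$. Define
$$\Omega_j(a)=\{(u,t):c_j-1\le t<c_j-|u-a|^2\}.$$
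This region has volume $\omega/\gamma=k\beta/\rho$.

*The procedure.* Step $j$ has three parts.

1. Discard the remaining patterns of the box with $t<c_j-1$.
2. Draw $a_j$ uniformly from $Q^+$, independently of everything else. Order the remaining patterns of the box that lie in $\Omega_j(a_j)$ by increasing $t+|u-a_j|^2$. Let $S$ consist of the first $k'$, or of all of them if there are fewer. Remove $S$ using (7), with $W$ the remaining patterns of the box that have $t\le c_j$.
3. Discard the other patterns of the box in $\Omega_j(a_j)$.

After step $J$, discard what is left of the box.

The set $S$ is almost surely a cap of the entire remaining set. Boxes with a later interval have $t\ge T\ge c_j$. Other boxes with the same interval are at distance greater than $2\sqrt T>\sqrt T+1$ from $Q$. So the half-space (8), with $a=a_j$ and $c=c_j$, meets neither kind.

*The error term in (7).* Let $m(b)=\rho\,|\Omega_j(a)\cap\Omega_j(a+b)|$, which does not depend on $j$ or $a$. The average of $|u-a|^2$ and $|u-a-b|^2$ is $|u-a-b/2|^2+|b|^2/4$. Hence
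$$m(b)\le k\beta\,(1-|b|^2/4)_+^{\gamma}.$$
For $|b|>r$ this is at most $N^2e^{-Nr^2/8}=N^{-18}$. Also $\int m(b)\,db\le k\beta\omega$, because a given point lies in $\Omega_j(a+b)$ only for $b$ in a set of volume at most $\omega$.

Put $\psi(b)=2^{k'}$ for $|b|\le r$, and $\psi(b)=m(b)^2$ otherwise. Then $m^2\le\psi$ everywhere, and
$$\rho\int\psi\le\rho\omega r^d2^{k'}+N^{-18}k\beta\rho\omega\le N^32^{-N}+N^{-13}\le N^{-12}.\tag{10}$$

Let $S,S'$ arise from two independent choices $a,a+b$ of $a_j$. Their overlap is at most $k'$. It is also at most the number of original patterns of the box in both regions, which is Poisson with mean at most $m(b)$. For a Poisson variable $X$ of mean $m\le1$, we have $\mathbb E\varphi(X)=\cosh m-1\le m^2$.

Averaging over the patterns and all the centres gives $\mathbb E\varphi(|S\cap S'|)\le|Q^+|^{-1}\int\psi$. Moreover $\mathbb E|W|\le\rho|Q^+|$. By Cauchy–Schwarz and (10), the error term in (7) has mean at most $N^{-6}$.

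*Discarded patterns.* Consider a point $(u,t)$ of the box with $z=c_j-t\in[0,1]$. For $i<j$ it lies in $\Omega_i(a_i)$ with probability $\omega(c_i-t)_+^{d/2}/|Q^+|$, independently over $i$. These probabilities form a Riemann sum equal to $\beta z^\gamma+o(1)$. The point therefore avoids all earlier regions with probability at most
$$e^{-\beta z^\gamma}+o(1),\tag{11}$$
uniformly in the point and in $j$.

For $t\le T-2$, apply (11) at the last $j$ with $z\le1$. It shows that the expected number of patterns discarded in part 1 or after step $J$ is at most $(N^{-3}+o(1))n$ in total.

For part 3, condition on $a_1,\dots,a_j$. The number of remaining patterns in $\Omega_j(a_j)$ is Poisson. Its mean $Y$ is $\rho$ times the volume of the part of $\Omega_j(a_j)$ that lies in the box and outside the earlier regions. By (11),
$$\mathbb E[Y\mid a_j]\le\rho\omega\int_0^1z^{\gamma-1}e^{-\beta z^\gamma}dz+o(1)\le k+o(1).$$

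At most $1/\eta$ earlier regions can meet $\Omega_j(a_j)$, and omitting the $i$th changes $Y$ by at most $m(a_i-a_j)$. The Efron–Stein inequality and (10) give
$$\mathrm{Var}(Y\mid a_j)\le\frac1{\eta|Q^+|}\int m^2=\frac\rho k\int m^2\le N^{-12}.$$
Hence $\mathbb E(Y-k-1)_+\le N^{-6}$ for large $M$.

Let $X$ be Poisson with mean $k+1$. Since $k'-k=N$ and $k=O(N\log N)$, Chernoff's bound gives $\mathbb E(X-k')_+\le N^{-6}$ for large $N$. A Poisson variable of mean $Y$ is dominated by $X$ plus an independent one of mean $(Y-k-1)_+$. So part 3 discards at most $2N^{-6}$ patterns per step on average.

*Total cost.* By (6) and (7), emptying the box contributes at most
$$J(1+5N^{-6})+2(N^{-3}+o(1))n$$
to the mean of $\bar L$. Adding the boxes and the coupling error gives $\mathbb EL\le(1+C/N)M/k$ for large $M$.

Changing one example changes $L$ by at most 2, so $\mathrm{Var}\,L\le2M$. Chebyshev's inequality and (9) now yield (5). ∎

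## 4 Consequences

Throughout this section $f$ is log-concave.

*Random targets.* The probability that $h$ units suffice is $2^{-M}\mathbb E\Delta_h(M)$. By Theorem 1, the probability that $h^*\le M/\kappa$ tends to zero whenever $\kappa\ge N$ and
$$(N+1)\log_2(C\kappa/\sqrt N)<\kappa .\tag{12}$$
For large $N$ this holds with $\kappa=\frac12N\log_2N+2N\log_2\log_2N$. Together with Theorem 2, it determines the capacity.

**Theorem 3. For every sufficiently large fixed $N$, every log-concave density on $\mathbb R^N$ and random targets, with probability tending to 1 as $M\to\infty$,**

$$\tfrac12\log_2N-\log_2\log_2N\ \le\ \frac M{Nh^*}\ \le\ \tfrac12\log_2N+2\log_2\log_2N .$$

*Generalization.* Let the examples $(\xi,\sigma)$ be independent, with any common law whose input density is log-concave, and let $0<\delta<1$. With probability at least $1-\delta$, every sequential network with $1\le h\le M/N$ units that learns all $M$ examples has error probability at most
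$$\epsilon_h=\frac2M\Big[h(N+1)\log_2\frac{CM}{h\sqrt N}+\log_2\frac1\delta\Big].\tag{13}$$

To prove this, use double sampling [24]. For $\epsilon M\ge8$, the probability that some consistent network with $h$ units has error above $\epsilon$ is at most $2\cdot2^{-\epsilon M/2}\,\mathbb E\Delta_h(2M)$. The expectation may be used here because the permutation argument is conditional on the $2M$ examples. By (1), with a larger constant in (13), this probability is at most $2^{-h}\delta$ for $\epsilon=\epsilon_h$. Now sum over $h$.

Apart from the confidence term, a mean cluster size of order $(N/\epsilon)\log(N/\epsilon)$ therefore certifies error $\epsilon$, whatever the number of units. The order $N\log N$ cannot be lowered. By Theorem 2, a network with nearly $\frac12N\log_2N$ examples per unit may have fitted pure noise.

*Minimal networks.* For every $N\ge2$, (12) holds with $\kappa$ a large constant multiple of $N\log N$. On random targets, $h^*$ is thus at least a constant multiple of $M$. We now show that an unrestricted two layer Perceptron needs only $o(M)$ hidden units.

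Fix a large integer $k$ and $q=\lceil e^{k/2}\ln k\rceil$ pairwise non-parallel directions. For each direction, divide space into $n=\lfloor M/k\rfloor$ parallel slabs of equal mass. Keep the slabs that contain no negative pattern. Their expected number is at most $(\ln k+1+o(1))M/k$.

Consider the $q$ slabs through a given positive pattern. Any two of them meet in mass $o(1/M)$, in probability. Indeed, in quantile coordinates the two projections have an absolutely continuous joint law on the unit square. For fixed $\epsilon>0$, the grid cells of mass above $\epsilon/n$ have total area at most $1/(\epsilon n)$, so their total mass tends to zero.

The numbers of negative patterns in these $q$ slabs therefore converge to independent Poisson variables of mean $k/2$. The pattern lies in no kept slab with limiting probability $(1-e^{-k/2})^q\le1/k$. Give each such pattern a thin slab of its own.

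The indicator of a slab is an affine combination of two hidden units, so the output unit can test membership in the union of the slabs. The expected number of units is at most $(2\ln k+4+o(1))M/k$, and $k$ is arbitrary. Hence, **for every fixed $N\ge2$, log-concave patterns and random targets, the ratio of $h^*$ to the size of the minimal two layer Perceptron tends to infinity in probability.**

In summary, on log-concave patterns the information held by a sequential unit is bounded in terms of the dimension and the mean cluster size alone. For random targets, large fixed $N$ and $M\to\infty$, it is $\frac12N\log_2N$ bits to leading order. These results concern real-valued patterns and do not cover the binary experiments of [1]. Theorem 2 is an existence statement, and the sample size it requires depends on the density. We do not know whether the maximum cluster size strategy of [1] reaches this capacity.
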